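# MORE OPTIMIZATION, CERTIFIED ALIGNMENT: WHICH PREFERENCE LOSSES NEVER CYCLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative direct preference optimization (DPO) can lower its training loss in every round and still return to an earlier policy. We determine exactly which losses of the pairwise log-ratio margin are immune. Three properties are equivalent: loss-decreasing rounds never form a cycle; every such round raises the true expected reward; and the loss dominates a multiple of the exponential loss weighted by the reward gap. Convexity is not assumed. DPO and IPO fail this test at every scale, and both have attracting cycles that lose almost the entire reward range. We then construct a hyperbolic-cosine loss that passes the test and has the same minimizer as DPO whenever the reward is realizable. In any policy class, and at any fitting depth, its decrease is a lower bound on the reward gained. It can be estimated without bias from Bradley–Terry labels by querying each pair a random number of times, whereas no fixed number of labels suffices. The resulting iteration drives the true reward gradient to zero for general features, including when batches are finite and grow over time.

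## 1 INTRODUCTION

A round of iterative preference learning samples pairs from the current policy, lowers a loss on those pairs, and promotes the result to sampler and reference. The loss is the main evidence that the round did any good. Anonymous (2026) showed that this evidence can mislead even under a fixed Bradley–Terry (BT) reward. In their nine-response model, 32-step DPO is attracted to a suboptimal two-cycle, while one-step DPO and IPO converge. They traced the difference to the fourth derivative of the loss and restored convergence in their product model by capping the update at IPO's. A safeguard for general features and empirical data was left open.

Their example raises a general question. **For which losses is it always safe to adopt a better fit?** A loss with this property would need no control of depth, optimizer, or displacement.

We answer the question for all losses of the pairwise log-ratio margin that are differentiable at zero margin. There is a smallest safe loss, unique up to scale:

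$$\tfrac12\,(\text{reward gap})\times\big(e^{-\text{margin of the better response}}-1\big).$$

A loss that dominates it certifies reward improvement. Every other loss admits cycles (Theorem 3.1). Thus the absence of cycles, which does not mention reward, already forces reward to increase. A second exact criterion covers exact fitting in log-linear classes (Theorem 3.2). IPO fails both criteria, and its convergence in the earlier example depends on that model (Theorem 3.3).

The classification also tells us what to build. We give a safe loss that keeps DPO's target $\pi e^{r/\beta}$ (Theorem 3.4), and a labeling rule that estimates this loss without a reward model (Theorem 3.5). Appendix B treats finite batches, the necessary label cost, and the win-rate guarantee available from one label per pair.

## 2 RELATED LITERATURE

**Margin losses.** DPO (Rafailov et al., 2023) and IPO (Azar et al., 2024) belong to the convex family of Tang et al. (2024), which also contains the unweighted exponential loss. REBEL regresses margins on reward gaps (Gao et al., 2024). Pair-weighted exponential losses go back to RankBoost (Freund et al., 2003), whose factorization over two-class feedback we use in Lemma A.1. Mohri & Zhong (2026) study ranking consistency of preference surrogates. Our criterion concerns the reward of the policy that is deployed.

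**Loss decrease without improvement.** Zhang & Ranganath (2025) show that lowering the DPO loss can lower win rate, and they call for better surrogates. Gopalan et al. (2025) show that misspecified DPO can lower reward. Their correction is analyzed locally, for large $\beta$. Our certificate is global and holds for every $\beta$. Chen et al. (2026) obtain oscillations from Condorcet cycles, and Anonymous (2026), the closest work, obtains them from inner depth. These papers exhibit failures of particular losses, while we characterize the losses that never fail.

**Minorization in policy search.** Lower bounds on reward underlie expectation-maximization policy search (Dayan & Hinton, 1997) and trust-region methods (Schulman et al., 2015). Le Roux (2016) handles negative returns with an exponential term. Those bounds use numerical returns, are not functions of pairwise margins, and are sufficient conditions only.

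**Closed paths and sequential estimation.** Deriving a potential from inequalities along closed paths is classical (Rockafellar, 1966; Monderer & Shapley, 1996). Patel et al. (2026) use the corresponding infinitesimal condition for group policy updates. Unbiased estimation of a log-probability by a harmonic number is also classical (DeGroot, 1959; van Opheusden et al., 2020). We add a correction to it that preserves DPO's target.

## 3 MAIN RESULTS

### 3.1 Rounds, margin losses, and cycles

A *model* consists of a distribution on finitely many prompts, a finite response set for each prompt, and a reward $r(x,y)$. Policies have full support, and $J(\pi)$ is the expected reward of $\pi$.

In a round with incumbent $\pi$, draw a prompt $x$ and independent responses $Y,Y'\sim\pi(\cdot|x)$. For a candidate $\pi'$, the margin and reward gap are

$$m=\log\frac{\pi'(Y|x)}{\pi(Y|x)}-\log\frac{\pi'(Y'|x)}{\pi(Y'|x)},\qquad \Delta=r(x,Y)-r(x,Y').$$

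The feedback on a pair may be anything whose law depends only on $\Delta$. Examples are $\Delta$ itself, or independent BT labels, each favoring $Y$ with probability $\sigma(\Delta)=1/(1+e^{-\Delta})$. Averaging the training loss over the feedback gives a function $\ell:\mathbb R^2\to\mathbb R$ and the frozen objective

$$L_\pi(\pi')=\mathbb E\,\ell(m,\Delta).$$

Subtracting $\ell(0,\Delta)$ only shifts this objective, and $Y,Y'$ are exchangeable. We may therefore normalize so that

$$\ell(0,\Delta)=0,\qquad \ell(m,\Delta)=\ell(-m,-\Delta).$$

We call $\ell$ a *margin loss* if its *slope* $g(\Delta)=-\partial_m\ell(0,\Delta)$ exists, is Borel measurable, and is positive at some $\Delta>0$. The slope is odd. With the scaling of Anonymous (2026),

$$\ell_{\rm DPO}=\log\cosh\tfrac{\beta m}{2}-\big(\sigma(\Delta)-\tfrac12\big)\beta m,\qquad
\ell_{\rm IPO}=\tfrac{\beta^2m^2}{8}-\big(\sigma(\Delta)-\tfrac12\big)\beta m .$$

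Since $L_\pi(\pi)=0$, a round lowers the loss when $L_\pi(\pi')<0$. We call this a *descent round*. A *descent cycle* is a nonempty sequence of descent rounds that returns to its first policy. *Exact fitting* returns a minimizer of $L_\pi$ over the policy class, keeping $\pi$ if it is one.

A class is *log-linear* if $\pi_\theta(y|x)\propto h(x,y)e^{\theta^\top\phi(x,y)}$ with unconstrained $\theta$. Then $m=d^\top w$, where $d=\phi(x,Y)-\phi(x,Y')$ and $w$ is the parameter displacement.

### 3.2 The losses that never cycle

Define the gap-weighted exponential loss

$$\mathcal E(m,\Delta)=\tfrac12|\Delta|\big(e^{-m\operatorname{sgn}\Delta}-1\big)=\tfrac12\big\{|\Delta|(\cosh m-1)-\Delta\sinh m\big\}.\tag{1}$$

**Theorem 3.1 (Classification).** *For a margin loss $\ell$, the following are equivalent.*

1. *No model has a descent cycle.*
2. *In every model and every finite policy class, iterated exact fitting reaches a fixed point from every start.*
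3. *In every model, every descent round strictly increases $J$.*
4. *There is $c>0$ such that $c\{J(\pi')-J(\pi)\}\ge-L_\pi(\pi')$ for all models and policies.*
5. *There is $c>0$ such that $\ell(m,\Delta)\ge c\,\mathcal E(m,\Delta)$ for all $m,\Delta$.*

*Suppose these conditions fail. Take any model, any two policies $\pi,\pi'$, and any $\varepsilon\in(0,1)$. One can append prompts of total probability $\varepsilon$ so that finitely many descent rounds turn $\pi$ into $\pi'$ on the original prompts. The appended prompts have at most three responses each, and their average reward stays constant.*

There is thus no intermediate case. A decreasing loss either certifies reward gain or is compatible with going from a nearly best policy to a nearly worst one.

Condition 5 makes two demands. Near $m=0$, it forces the linear slope $g(\Delta)=c\Delta/2$. Far from zero, it forces exponential growth, because raising the log-probability of a rare bad response by $t$ multiplies its cost by $e^t$.

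| Loss | Linear slope | Exponential growth | Cycle-free |
|---|---|---|---|
| DPO, IPO, their mixtures, hinge | no | no | no |
| REBEL | yes | no | no |
| Exponential, one label per pair | no | yes | no |
| $\mathcal E$, and $\ell_\beta$ in (3) below | yes | yes | yes |

Exact minimizers in a log-linear class satisfy a stationarity equation, so they need slightly less.

**Theorem 3.2 (Exact log-linear fitting).** *Let $\ell$ be a margin loss that is convex and differentiable in $m$. The following are equivalent.*

1. *In every log-linear model, every minimizer $\pi'$ of $L_\pi$ satisfies $J(\pi')\ge J(\pi)$.*
2. *There is $c>0$ such that*
$$m\,\partial_m\ell(m,\Delta)\ge c\,\mathcal E(m,\Delta)\quad\text{for all }m,\Delta.\tag{2}$$

Condition (2) still requires a linear slope and growth of order at least $e^{|m|}/|m|$. Removing optimization error therefore rescues none of the first three rows of the table.

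### 3.3 Attracting cycles for subexponential losses

The cycles in Theorem 3.1 use several prompts and freely chosen candidates. For the usual smooth losses, ordinary gradient descent (GD) finds a cycle with one prompt and one parameter.

**Theorem 3.3 (Almost total reward loss).** *Let $\ell$ be a $C^2$ margin loss with $g(\Delta)>0$ for $\Delta>0$ and $\partial_m^2\ell>0$. Suppose that, for each $\Delta$, $\partial_m^2\ell(m,\Delta)\le e^{o(|m|)}$ as $|m|\to\infty$. For every $\varepsilon\in(0,1)$, there is a log-linear model with one prompt, one parameter, seven responses, and rewards in $\{0,\gamma\}$, $\gamma>0$, in which iterated exact fitting has these properties.*

1. *Its only fixed point is $0$. This point is locally asymptotically stable and uniquely maximizes $J$, with $J(0)>(1-\varepsilon)\gamma$.*
2. *It has an attracting two-cycle $\{a,-a\}$ with $J(\pm a)<\varepsilon\gamma$.*

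*Both properties also hold for GD with a sufficiently small fixed step, at every sufficiently large inner depth.*

This covers DPO, IPO, their mixtures, and REBEL at every $\beta>0$. The proof also shows that the IPO-envelope safeguard of Anonymous (2026) can cycle outside their product model.

### 3.4 A safe loss with DPO's target

The loss $\mathcal E$ has no finite preferred margin. Adding a multiple of $\cosh m-1$ supplies one. For $\beta>0$, let

$$\ell_\beta(m,\Delta)=\frac{\Delta}{2\sinh(\Delta/\beta)}\Big\{\cosh\Big(m-\frac\Delta\beta\Big)-\cosh\frac\Delta\beta\Big\},\tag{3}$$

extended continuously to $\Delta=0$. Let $R$ bound the reward gap within each prompt.

**Theorem 3.4 (Improvement at every depth).** *Use $\ell_\beta$ with any $\beta>0$.*

1. *All policies satisfy $J(\pi')-J(\pi)\ge-L_\pi(\pi')$.*
2. *If the class contains the policy proportional to $\pi e^{r/\beta}$, that policy is the unique minimizer of $L_\pi$, as it is for DPO.*
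3. *Suppose every function $\theta\mapsto\log\{\pi_\theta(y|x)/\pi_\theta(y'|x)\}$ is $C^2$, with gradient norm at most $D>0$ and Hessian norm at most $D_2$. Set*
$$\eta=\frac1{2(R+\beta)(D^2+D_2)}.$$
*If each round ends with a frozen loss no larger than that after one gradient step of size $\eta$, then*
$$J(\theta_{n+1})-J(\theta_n)\ge\frac\eta2\|\nabla J(\theta_n)\|^2,\qquad \sum_{n\ge0}\|\nabla J(\theta_n)\|^2\le\frac{2R}\eta.\tag{4}$$
*In a log-linear class, this applies to exact fitting and to GD with step $\eta$ at arbitrary, history-dependent depths $K_n\ge1$.*

Part 1 places no condition on the architecture or optimizer, and the candidate is adopted in full. By (4), if $\{J\ge J(\theta_0)\}$ is compact and contains only one stationary point, the iterates converge to it. They therefore reach the optimum from every start in the models of Theorem 3.3 and in the three-response models of Anonymous (2026).

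### 3.5 Estimating the loss from binary labels

A reward model, or a judge that reports BT probabilities, gives $\Delta$ directly. Suppose instead that only independent BT labels are available. Fix $\beta=2/k$ for a positive integer $k$, and treat each pair as follows.

1. Request labels until one disagrees with the first. Let $T\ge1$ be the number of labels before the disagreement.
2. Give weight $H_T+b_T$ to the response favored by the first label and weight $b_T$ to the other, where
$$H_T=\sum_{j=1}^T\frac1j,\qquad b_T=\int_0^1\frac{z^T}{2-z}\,dz .$$
3. If $k\ge2$, run a walk from $1$ for each response, using fresh labels. Step up when that response wins and down when it loses, and stop at $0$ or $k$. If the walk stops at $0$, set that response's weight to zero.

With $W,W'$ the final weights of $Y,Y'$, the sample loss is

$$\widehat\ell(m)=\tfrac12\big\{W(e^{-m}-1)+W'(e^{m}-1)\big\}.\tag{5}$$

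It is convex in $m$, and its weights do not depend on the candidate.

**Theorem 3.5 (Unbiased implementation).** *For every $\Delta$ and $m$,*

$$\mathbb E\,\widehat\ell(m)=\ell_{2/k}(m,\Delta),\qquad \mathbb E(W+W')^2\le(3+|\Delta|)^2 .$$

*The expected number of labels is at most $1+2\cosh\Delta+4(k-1)$.*

At $\beta=2$, an evenly matched pair costs three labels on average. By Proposition B.2, the number of labels must be unbounded, and the exponential dependence on $|\Delta|$ is necessary when second moments grow polynomially.

## 4 DISCUSSION

Taylor coefficients of a loss decide how a cycle appears in a given model. Whether cycles can appear in any model is decided by one pointwise inequality. When it holds, deeper fitting strengthens the guarantee for the adopted policy, so fitting and adoption share a certificate. A fixed-reference penalty is compatible with this conclusion: by Theorem 3.4(1), lowering $L_\pi(\pi')+\tau\,\mathrm{KL}(\pi'\|\pi_0)$ below its value at $\pi$ raises $J-\tau\,\mathrm{KL}(\cdot\|\pi_0)$ by at least as much.

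The results have several limits. The certificate compares a candidate with the incumbent, so reward need not rise at each inner step. In a misspecified class we obtain stationarity, which need not be global optimality. The classification concerns independent on-policy pairs and losses of their margin; objectives that use the two likelihoods separately lie outside it. The finite-batch theorem needs a bound on margins. We report no experiments, and the behavior of exponential losses on long responses remains to be measured.

## A LEMMAS

For a single prompt, we write policies as probability vectors. A *closed path* is a sequence $p^0,\dots,p^n=p^0$, and its *total loss* is $\sum_{t<n}L_{p^t}(p^{t+1})$.

**Lemma A.1 (Exponential certificate).** *In every model, $\mathbb E\,\mathcal E(m,\Delta)\ge J(\pi)-J(\pi')$.*

**Lemma A.2 (Slow paths).** *Fix one prompt and a margin loss, and put $G_{ij}=g(r_i-r_j)$. Divide the segment from $p$ to $p'$ into $n$ equal steps. Each step has loss $O(1/n)$, uniformly along the segment, and the sum of the losses tends to*

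$$S(p,p')=-2\,p'^\top Gp .$$

**Lemma A.3 (Staggered copies).** *If a single-prompt closed path has negative total loss, then a model made of copies of that prompt has a descent cycle. The reward and the loss per round are constant along this cycle.*

**Lemma A.4 (Two responses).** *Consider one prompt with two responses of rewards $\Delta$ and $0$. If every closed path has nonnegative total loss, then $\ell(m,\Delta)\ge g(\Delta)(e^{-m}-1)$ for all $m$.*

## B ADDITIONAL STATEMENTS AND THEIR SCOPE

### B.1 General features with finite batches

Take a log-linear class with $\|d\|\le D$, let $\beta=2/k$ and $\eta=1/\{2(R+\beta)D^2\}$, and fix $M\ge1$. Round $n$ draws $N_n$ fresh pairs and averages (5) to obtain $\widehat L(w)$. Let $w_1$ be the projection of $-\eta\nabla\widehat L(0)$ onto the ball of radius $1/D$. The round may reuse its batch arbitrarily and adopt any displacement $w$ with

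$$\|w\|\le M/D,\qquad \widehat L(w)\le\widehat L(w_1).$$

**Theorem B.1 (Finite batches).** *There are random variables $\xi_n\ge0$ such that*

$$J(\theta_{n+1})-J(\theta_n)\ge\frac\eta2\|\nabla J(\theta_n)\|^2-\xi_n,\qquad \mathbb E\,\xi_n\le\frac{(R+3)e^M}{\sqrt{N_n}} .$$

*If $\sum_nN_n^{-1/2}<\infty$, then almost surely $J(\theta_n)$ converges and $\nabla J(\theta_n)\to0$.*

The bound does not involve the dimension, the number of responses, or a lower bound on Fisher information. The convergence is along a single infinite run.

### B.2 The cost of labels

A *labeling rule* reads independent BT labels of a pair until an almost surely finite stopping time $\tau$. It may use its own randomness.

**Proposition B.2 (Label lower bounds).**

1. *If $\tau$ is bounded by a constant, every margin loss estimated without bias by the rule has a descent cycle.*
2. *Suppose the rule outputs $X$ with $\mathbb E_\Delta X=\Delta$ and $\mathbb E_\Delta X^2\le V(\Delta)$ for all $\Delta$. Then, for $\Delta\ge0$,*
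$$\mathbb E_\Delta\tau\ge\frac{e^\Delta}{V(\Delta)+V(\Delta+1)} .$$

Cycle-free losses have linear slope, so part 2 applies after rescaling to any unbiased estimate of that slope. For (5), take $X=W-W'$.

### B.3 One label and arbitrary preferences

One label cannot certify reward, but it can certify win rate. Allow any preferences with $P(y\succ y'|x)+P(y'\succ y|x)=1$, transitive or not. Let $m_{\rm win}$ be the margin of the labeled winner over the loser. Let $\mathrm{Win}(\pi',\pi)$ be the probability that a response from $\pi'$ beats an independent response from $\pi$.

**Theorem B.3 (Win-rate classification).** *Let $f:\mathbb R\to\mathbb R$ satisfy $f(0)=0$ and $f'(0)=-1$. The implication*

$$\mathbb E f(m_{\rm win})<0\ \Longrightarrow\ \mathrm{Win}(\pi',\pi)>\tfrac12$$

*holds for all prompt distributions, preferences, and policies if and only if $f(t)\ge e^{-t}-1$ for all $t$. In that case,*

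$$\mathrm{Win}(\pi',\pi)\ge1-\tfrac12\sqrt{1+\mathbb Ef(m_{\rm win})}.$$

## C PROOFS

### C.1 The exponential certificate

*Proof of Lemma A.1.* Both sides are averages over prompts, so fix one prompt. Put $\rho=\pi'/\pi$. Exchangeability gives

$$\mathbb E\,\mathcal E(m,\Delta)=\mathbb E\Big[\Delta_+\Big(\frac{\rho(Y')}{\rho(Y)}-1\Big)\Big],\qquad \Delta_+=\int\mathbf 1\{r(Y')\le t<r(Y)\}\,dt .$$

For $\min r\le t<\max r$, let $U=\{r>t\}$, $a=\pi(U)$, and $a'=\pi'(U)$. Then $\mathbb E[\rho(Y')\mathbf 1_{Y'\notin U}]=1-a'$. By Cauchy–Schwarz,

$$\mathbb E\big[\mathbf 1_{Y\in U}/\rho(Y)\big]=\sum_{y\in U}\frac{\pi(y)^2}{\pi'(y)}\ge\frac{a^2}{a'} .$$

Since $Y$ and $Y'$ are independent, threshold $t$ contributes at least

$$(1-a')\frac{a^2}{a'}-a(1-a)=a-a'+\frac{(a-a')^2}{a'}\ge a-a'.$$

The integral of $a-a'$ over $t$ is $J(\pi)-J(\pi')$. ∎

### C.2 Closed paths

*Proof of Lemma A.2.* Put $v=p'-p$. The segment stays away from the boundary of the simplex. A step from a point $s$ on it therefore has margins $(v_i/s_i-v_j/s_j)/n+O(n^{-2})$, uniformly in $s$. Only finitely many gaps occur, so differentiability at zero margin shows that the step has loss

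$$-\frac1n\sum_{i,j}s_is_jG_{ij}\Big(\frac{v_i}{s_i}-\frac{v_j}{s_j}\Big)+o(1/n)=-\frac2n\,v^\top Gs+o(1/n),$$

again uniformly. Here we used $G^\top=-G$. The same identity gives $v^\top Gs=v^\top Gp=p'^\top Gp$. Summing the $n$ steps proves the claim. ∎

*Proof of Lemma A.3.* Let the path have length $n$. Take $n$ equally likely copies of the prompt, indexed by $x\in\mathbb Z/n\mathbb Z$, and set $\pi_t(\cdot|x)=p^{t+x}$. Each round performs every step of the path on exactly one copy. Its loss is the total loss divided by $n$, which is negative. Also $\pi_n=\pi_0$, and $J(\pi_t)$ equals the average reward along the path for every $t$. ∎

*Proof of Lemma A.4.* Take $p=(1-\epsilon,\epsilon)$ and $p'=(1-\epsilon,\epsilon e^{-m})/Z$, where $Z=1-\epsilon+\epsilon e^{-m}$. Jump from $p$ to $p'$ and return in $n$ equal steps. Letting $n\to\infty$ in Lemma A.2 gives

$$0\le L_p(p')+S(p',p)=2\epsilon(1-\epsilon)\Big\{\ell(m,\Delta)-g(\Delta)\frac{e^{-m}-1}{Z}\Big\}.$$

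Divide by $2\epsilon(1-\epsilon)$ and let $\epsilon\downarrow0$. ∎

### C.3 The classification

*Proof of Theorem 3.1.* Lemma A.1 gives 5 ⇒ 4, and 4 ⇒ 3 is immediate. Under 3, exact fitting strictly increases $J$ whenever it moves, which gives 2. If a descent cycle exists, its policies form a finite class in which exact fitting has no fixed point. Hence 2 ⇒ 1.

By Lemma A.3, condition 1 implies the following property:

(∗) Every single-prompt closed path on at most three responses has nonnegative total loss.

It remains to show that (∗) implies 5. Traverse a triangle of policies slowly. Lemma A.2 gives

$$S(p,p')+S(p',p'')+S(p'',p)\ge0 .$$

Reversing the triangle changes the sign of the left side, so equality holds. Take three responses with rewards $0,a,a+b$, and let $p,p',p''$ tend to the corresponding point masses. Continuity of $S$ and oddness of $g$ yield

$$g(a+b)=g(a)+g(b)\qquad(a,b\in\mathbb R).$$

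A measurable additive function is linear. Since $g$ is positive at some positive gap, $g(\Delta)=c\Delta/2$ with $c>0$. Lemma A.4 now gives $\ell\ge c\,\mathcal E$ for $\Delta\ge0$. The symmetry $(m,\Delta)\mapsto(-m,-\Delta)$ covers $\Delta<0$.

If the conditions fail, then (∗) fails. Lemma A.3 supplies prompts with at most three responses and a cycle with constant reward and loss $-\kappa<0$ per round. Give these prompts total probability $\varepsilon$ and run that cycle on them. On the original prompts, move from $\pi$ to $\pi'$ in $n$ equal steps. By Lemma A.2, every round has loss $-\varepsilon\kappa+O(1/n)$, which is negative for large $n$. ∎

### C.4 Exact log-linear fitting

*Proof of Theorem 3.2.* Put $\widetilde\ell=m\,\partial_m\ell$, with frozen objective $\widetilde L$. A differentiable convex function has a continuous derivative, so $\widetilde\ell$ is a margin loss with the same slope $g$. In a log-linear class, $\widetilde L(w)=w^\top\nabla L(w)$, which vanishes at a minimizer. If (2) holds, Lemma A.1 gives $0\ge c\{J(\pi)-J(\pi')\}$.

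Suppose (2) fails. The last part of Theorem 3.1, applied to $\widetilde\ell$, gives a model and a round with $\widetilde L<0$ and decreasing reward. For a second model, take two responses with a gap $\Delta_0>0$ such that $g(\Delta_0)>0$, and give the better one margin $-1$. Reward decreases here too. Moreover $\widetilde L>0$, because convexity gives $\partial_m\ell(-1,\Delta_0)\le-g(\Delta_0)$.

Mix the two prompt distributions so that $\widetilde L_\pi(\pi')=0$. We still have $J(\pi')<J(\pi)$. In the log-linear class $\pi_\theta\propto\pi\,(\pi'/\pi)^\theta$, the convex function $\theta\mapsto L_\pi(\pi_\theta)$ has derivative $\widetilde L_\pi(\pi')=0$ at $\theta=1$. Thus $\pi'$ is a minimizer with lower reward. ∎

### C.5 The seven-response model

*Proof of Theorem 3.3.* Primes on $\ell$ denote derivatives in $m$. Symmetry gives $\ell'(0,0)=0$. By the implicit function theorem and continuity, we can fix $\gamma>0$ so small that $\ell(\cdot,\gamma)$ has a minimizer $m_*$ and

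$$g(\gamma)<\kappa:=\min\{\ell''(0,0),\ell''(0,\gamma)\}.$$

We have $m_*>0$ because $g(\gamma)>0$. Fix $B>2/\varepsilon$. The model is as follows, with $\delta\in(0,1)$ and then $n\ge2$ to be chosen.

| Feature $\phi$ | $0$ | $\pm(n-1)$ | $\pm n$ | $\pm(n+1)$ |
|---|---|---|---|---|
| Base weight $h$ | $2B^2$ | $\delta$ | $1$ | $B$ |
| Reward | $\gamma$ | $\gamma$ | $\gamma$ | $0$ |

**The fixed point.** The odds of receiving reward $\gamma$ are

$$\frac{B^2+\delta\cosh((n-1)\theta)+\cosh(n\theta)}{B\cosh((n+1)\theta)}.\tag{6}$$

This function is even, has negative derivative for $\theta>0$, tends to zero at infinity, and exceeds $B$ at zero. So $0$ is the only stationary point of $J$ and its unique maximizer, with $J(0)>(1-\varepsilon)\gamma$.

The frozen objective $\Lambda(w,\theta)=\mathbb E_\theta\ell(dw,\Delta)$ is strictly convex in $w$. Each pair of distinct responses has $|d|\ge1$, so its term is minimized within $[-m_*,m_*]$. The minimizer $w(\theta)$ therefore lies in this interval. It is odd and $C^1$. Since

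$$\partial_w\Lambda(0,\theta)=-2g(\gamma)J'(\theta)/\gamma,$$

the outer map $\theta\mapsto\theta+w(\theta)$ has zero as its only fixed point. Implicit differentiation gives

$$w'(0)=\frac{2g(\gamma)J''(0)}{\gamma\,\mathbb E_0[\ell''(0,\Delta)d^2]} .$$

The denominator is at least $2\gamma\kappa\,\mathbb E_0\phi^2$. Also $J''(0)=\operatorname{Cov}_0(r,\phi^2)$ lies in $(-\gamma\mathbb E_0\phi^2,0)$; it is negative because the zero-reward responses have the largest $\phi^2$. Hence $-1<w'(0)<0$, which proves local stability.

**The cycle.** Write $w=-\nu$ and restrict to $\theta\in[m_*/4,m_*]$ and $\nu\in[0,2m_*]$. The four responses with nonpositive features have probabilities $O(e^{-nm_*/4})$, with $\theta$-derivatives $O(ne^{-nm_*/4})$. All feature differences and margins are $O(n)$, so the corresponding values of $|\ell'|$ and $\ell''$ are at most $e^{o(n)}$. Pairs involving those four responses are therefore negligible. As $n\to\infty$, $\partial_\nu\{\Lambda(-\nu,\theta)\}$ converges in $C^1$ to a positive smooth function of $\theta$ times

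$$F(\theta,\nu)=\ell'(\nu,\gamma)+\delta\big\{2e^{-\theta}\ell'(2\nu,\gamma)+B^{-1}e^{-2\theta}\ell'(\nu,0)\big\}.$$

The three terms come from the feature pairs $(n,n+1)$, $(n-1,n+1)$, and $(n-1,n)$.

At $\delta=0$ the root of $F$ is $\nu=m_*$, where both terms in braces are positive. For small $\delta>0$, the root $\nu(\theta)$ is uniformly close to $m_*$. At that root, $\partial_\theta F$ is negative and $O(\delta)$, while $\partial_\nu F$ is bounded below by a positive constant. We can thus fix $\delta$ so that

$$m_*/2<\nu(\theta)<2m_*,\qquad 0<\nu'(\theta)<1\qquad\text{on }[m_*/4,m_*].\tag{7}$$

By $C^1$ convergence and the implicit function theorem, $-w(\theta)$ satisfies (7) for large $n$.

Then $-w(\theta)-2\theta$ changes sign on the interval, so $w(a)=-2a$ at an interior point $a$. The odd outer map exchanges $a$ and $-a$. Its derivative at both points is $1+w'(a)\in(0,1)$, so the cycle attracts. On the same interval, (6) tends uniformly to $(\delta e^{-2\theta}+e^{-\theta})/B<2/B<\varepsilon$. This gives $J(\pm a)<\varepsilon\gamma$ for large $n$.

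**Finite depth.** Choose $\eta>0$ with $\eta\,\partial_w^2\Lambda<1$ for $|w|\le m_*$ and all $\theta$. The GD iterates $w_j(\theta)$ are odd in $\theta$ and move monotonically from $0$ toward $w(\theta)$. Zero is therefore the only fixed point at each positive depth. On compact sets of $\theta$, the convergence is uniformly geometric. The derivatives obey

$$w_{j+1}'=\{1-\eta\,\partial_w^2\Lambda(w_j,\theta)\}\,w_j'-\eta\,\partial_\theta\partial_w\Lambda(w_j,\theta),$$

a uniform contraction with uniformly convergent coefficients. Thus $w_j\to w$ in $C^1$ on compact sets, and the strict inequalities above persist at all large depths. ∎

*The IPO-envelope safeguard.* For IPO, $m_*=2\tanh(\gamma/2)/\beta$, which is smaller than DPO's value $\gamma/\beta$. Build the model for IPO with $\delta$ small and $n$ large. The same limiting calculation shows that, near the cycle, the exact DPO displacement has the same sign as IPO's and is larger. Capping it at IPO's displacement reproduces the IPO map there, including its attracting cycle.

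### C.6 The hyperbolic-cosine loss

*Proof of Theorem 3.4.* Expanding (3) gives

$$\ell_\beta=\tfrac12\big\{\Delta\coth(\Delta/\beta)(\cosh m-1)-\Delta\sinh m\big\}
=\tfrac12\big\{A(\Delta)(e^{-m}-1)+A(-\Delta)(e^m-1)\big\},\tag{8}$$

where $A(\Delta)=\Delta/(1-e^{-2\Delta/\beta})>0$. Put $C=R+\beta$. For $|\Delta|\le R$,

$$|\Delta|\le\Delta\coth(\Delta/\beta)=A(\Delta)+A(-\Delta)\le|\Delta|+\beta\le C .$$

Comparison with (1) shows $\ell_\beta\ge\mathcal E$, and Lemma A.1 proves part 1.

By (3), each pair's loss is uniquely minimized at $m=\Delta/\beta$. All pairs attain this margin exactly when $\pi'\propto\pi e^{r/\beta}$. This proves part 2.

For part 3, write $L(w)=L_{\pi_\theta}(\pi_{\theta+w})$. The slope is $\Delta/2$ and the score has mean zero, so

$$\nabla L(0)=-\tfrac12\mathbb E\big[\Delta\{\nabla\log\pi_\theta(Y|x)-\nabla\log\pi_\theta(Y'|x)\}\big]=-\nabla J(\theta).$$

In particular, $\|\nabla J\|\le RD/2$. On the ball $\|w\|\le1/D$, all margins satisfy $|m|\le1$. There, (8) bounds $|\ell_\beta'|$ and $\ell_\beta''$ by $eC/2<2C$, so

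$$\|\nabla L\|\le2CD,\qquad\|\nabla^2L\|\le2C(D^2+D_2)=1/\eta.\tag{9}$$

The point $\eta\nabla J$ lies in this ball. Taylor's theorem gives

$$L(\eta\nabla J)\le-\tfrac\eta2\|\nabla J\|^2.\tag{10}$$

Part 1 now yields the first inequality in (4). The second follows by summing, because the total reward gain is at most $R$.

In a log-linear class, it remains to check that later GD steps do not raise the loss. By (8), $0<\ell_\beta''\le\ell_\beta+C/2$. Hence $\|\nabla^2L(w)\|\le CD^2/2$ wherever $L(w)\le0$. Start at such a point with $v=\nabla L(w)\ne0$, and put $\varphi(t)=L(w-tv)$. Then $\varphi'(0)=-\|v\|^2$. As long as $\varphi'<0$, we have $\varphi\le0$ and thus $\varphi''\le CD^2\|v\|^2/2$. So $\varphi$ decreases at least until $t=2/(CD^2)>\eta$. Induction covers every depth. Exact minimizers exist because $\ell_\beta$ is coercive in $m$, and their loss is no larger. ∎

### C.7 The labeling rule

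*Proof of Theorem 3.5.* Put $q=\sigma(\Delta)$ and $\bar q=1-q$. We compute for $\Delta\ne0$; the case $\Delta=0$ follows by continuity. An initial run of exactly $t$ labels has probability $q^t\bar q$ in favor of $Y$ and $\bar q^tq$ in favor of $Y'$. The harmonic term contributes

$$\sum_{t\ge1}H_tq^t\bar q=\sum_{j\ge1}\frac{q^j}{j}=-\log\bar q$$

to the expected weight of $Y$. Summing two geometric series gives $\mathbb Ez^T=q\bar qz(2-z)/\{(1-qz)(1-\bar qz)\}$. Therefore

$$\mathbb E\,b_T=\frac{q\bar q}{q-\bar q}\int_0^1\Big(\frac1{1-qz}-\frac1{1-\bar qz}\Big)dz=\frac{q\log q-\bar q\log\bar q}{q-\bar q}.$$

Before the walks, the expected weight of $Y$ is the sum of these two expressions:

$$\frac{q\log(q/\bar q)}{q-\bar q}=\frac{\Delta}{1-e^{-\Delta}} .$$

By the gambler's-ruin formula, the walk for $Y$ stops at $k$ with probability $P=(1-e^{-\Delta})/(1-e^{-k\Delta})$. It is independent of the initial run, so $\mathbb EW=A(\Delta)$ with $\beta=2/k$. Symmetrically, $\mathbb EW'=A(-\Delta)$. Equation (8) proves unbiasedness.

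We have $\mathbb ET=q/\bar q+\bar q/q=2\cosh\Delta$. Since $b_T\le1/2$ and $H_T\le1+\log T$, also $W+W'\le2+\log T$. The function $(2+\log t)^2$ is concave for $t\ge1$, so Jensen's inequality gives

$$\mathbb E(W+W')^2\le\{2+\log(2\cosh\Delta)\}^2\le(3+|\Delta|)^2.$$

The first stage uses $T+1$ labels. Put $u=e^{-\Delta}$, so that $1/P=1+u+\dots+u^{k-1}$. By Wald's identity, the walk for $Y$ has expected length

$$\frac{kP-1}{q-\bar q}=(1+u)P\sum_{i=0}^{k-2}(k-1-i)u^i\le2(k-1).$$

The same bound holds for $Y'$. ∎

### C.8 Finite batches

*Proof of Theorem B.1.* Condition on the past and write $N=N_n$. Expanding the exponentials in (5),

$$\widehat L(w)=\sum_{j\ge1}\frac{\langle\widehat Q_j,w^{\otimes j}\rangle}{j!},\qquad
\widehat Q_j=\frac1{2N}\sum_{i=1}^N\{(-1)^jW_i+W_i'\}\,d_i^{\otimes j}.$$

By Theorem 3.5, $L$ has the same expansion with $Q_j=\mathbb E\widehat Q_j$. Independence and the second-moment bound give, in Frobenius norm,

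$$\mathbb E\|\widehat Q_j-Q_j\|\le\frac{(R+3)D^j}{2\sqrt N}.$$

Thus $Z=\sup_{\|w\|\le M/D}|\widehat L(w)-L(w)|$ satisfies $\mathbb EZ\le(R+3)(e^M-1)/(2\sqrt N)$.

We have $Q_1=-\nabla J$, and projection is nonexpansive, so $\|w_1-\eta\nabla J\|\le\eta\|\widehat Q_1-Q_1\|$. By (9) and (10), the adopted displacement obeys

$$L(w)\le L(w_1)+2Z\le-\tfrac\eta2\|\nabla J\|^2+\xi_n,\qquad \xi_n=2Z+\|\widehat Q_1-Q_1\|/D .$$

Theorem 3.4(1) and the two expectation bounds prove the first claim.

If $\sum N_n^{-1/2}<\infty$, then $\sum\xi_n<\infty$ almost surely. On that event, $J(\theta_n)+\sum_{i<n}\xi_i$ is bounded, and its increments are at least $\eta\|\nabla J(\theta_n)\|^2/2$. Both limits follow. ∎

### C.9 Label lower bounds

*Proof of Proposition B.2.* With boundedly many labels, $\ell(-1,\Delta)$ is a polynomial in $\sigma(\Delta)$ and is therefore bounded. But $\mathcal E(-1,\Delta)=(e-1)\Delta/2$ for $\Delta>0$. Condition 5 of Theorem 3.1 fails, which proves part 1.

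For part 2, assume $\mathbb E_\Delta\tau<\infty$. Let $P$ and $Q$ be the laws of the stopped transcript at gaps $\Delta$ and $\Delta+1$. The KL divergence for one label is $\int_0^1(1-t)\sigma'(\Delta+t)\,dt\le e^{-\Delta}/2$. Wald's identity gives $\mathrm{KL}(P\|Q)\le e^{-\Delta}\mathbb E_\Delta\tau/2$. By Cauchy–Schwarz and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$,

$$1=(\mathbb E_QX-\mathbb E_PX)^2\le2(\mathbb E_PX^2+\mathbb E_QX^2)\,\mathrm{KL}(P\|Q)\le\{V(\Delta)+V(\Delta+1)\}e^{-\Delta}\,\mathbb E_\Delta\tau .$$

Rearranging proves part 2. ∎

### C.10 Win rate from one label

*Proof of Theorem B.3.* Let $\rho_+$ and $\rho_-$ be the values of $\pi'/\pi$ at the winner and the loser. Their product does not depend on the label, so independence of the responses gives $\mathbb E[\rho_+\rho_-]=1$. Summing over the two orders of a pair gives $\mathbb E\rho_-=2\{1-\mathrm{Win}(\pi',\pi)\}$. By Cauchy–Schwarz,

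$$4\{1-\mathrm{Win}(\pi',\pi)\}^2\le\mathbb E[\rho_-/\rho_+]\;\mathbb E[\rho_+\rho_-]=\mathbb E\,e^{-m_{\rm win}} .$$

This proves sufficiency and the stated bound.

For necessity, use BT models in which every prompt has two responses with the same gap $\Delta>0$, and put $q=\sigma(\Delta)$. In these models,

$$\mathrm{Win}(\pi',\pi)-\tfrac12=\big(q-\tfrac12\big)\{J(\pi')-J(\pi)\}/\Delta .$$

The assumed implication therefore excludes descent cycles for the loss $qf(m)+(1-q)f(-m)$, whose slope is $2q-1$. Lemmas A.3 and A.4 give

$$qf(m)+(1-q)f(-m)\ge(2q-1)(e^{-m}-1).$$

Letting $\Delta\to\infty$ yields $f(m)\ge e^{-m}-1$. ∎
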